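# Optimal Privacy Amplification for Estimation under Dependent Sampling Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Running a private algorithm on a secret random sample strengthens its privacy guarantee, but the standard theorems fail for complex sampling designs. We determine how much of the resulting gain in accuracy survives dependence between selections. For mean estimation and regularized risk minimization in fixed dimension $d$, we show that under every data-independent design on $n$ records, pure $\epsilon$-differential privacy costs an additional mean squared error of $O((n\epsilon)^{-2/(d+3)})$. This exponent is optimal, even for estimators that know the design. For stratified designs with $k$-wise independent selections from polynomially large strata, we find the minimax risk up to constant factors for every $k\ge2$ and every $d$. The rate of independent sampling is retained if and only if $k\ge 2\lfloor d/2\rfloor+5$. In particular, a scalar mean requires five-wise independence, although pairwise independence suffices without privacy.

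## 1 Introduction

Differential privacy (DP), due to Dwork et al. (2006), limits the effect that one record can have on the distribution of a released statistic. One of its most useful properties is amplification by subsampling: a record that is rarely sampled needs little noise to protect it, as long as the sample stays secret (Kasiviswanathan et al., 2011). Private stochastic gradient descent depends on this effect (Abadi et al., 2016).

Amplification is usually proved by exchanging one sampled individual for another while the rest of the sample stays fixed. Many designs do not allow such an exchange. Surveys select whole clusters, and software selects records with hash functions of limited independence. Without privacy this causes little difficulty, since the variance of a weighted mean depends only on pairwise inclusion probabilities. With privacy, general-purpose amplification can nearly disappear (Bun et al., 2022). Drechsler and Bailie (2024) list this among the main obstacles to using DP with survey data.

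These negative results concern the worst mechanism that could be run on the sample. They leave open the question that matters to a learner, who chooses the mechanism: *how accurate can the best private estimator be when the sample is secret but dependent?*

We answer this question in the minimax sense. Given that a particular person is sampled, the rest of a dependent sample may be unrepresentative. That person then influences outputs that are otherwise very unlikely. To conceal this influence, an estimator must assign some probability to all such outputs. We compute how much probability is needed and construct noise that supplies it.

Table 1 shows the outcome for $m$ draws with $k$-wise independence. The privacy level is $\epsilon=\sqrt m/n$, the smallest order at which independent sampling attains the non-private risk $1/m$.

| | $k=2$ | $k=3,4$ | $k=5,6$ | $k=7,8$ |
|---|---|---|---|---|
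| $d=1$ | $m^{-1/4}$ | $m^{-3/4}$ | $m^{-1}$ | $m^{-1}$ |
| $d=2$ | $m^{-1/5}$ | $m^{-3/5}$ | $m^{-1}\log^{2/5}m$ | $m^{-1}$ |
| $d=3$ | $m^{-1/6}$ | $m^{-1/2}$ | $m^{-5/6}$ | $m^{-1}$ |
| $d=10$ | $m^{-1/13}$ | $m^{-3/13}$ | $m^{-5/13}$ | $m^{-7/13}$ |

*Table 1: Order of the minimax mean squared error, from Theorem 2.*

**Contributions:** To our knowledge, these are the first matching upper and lower bounds for private estimation from secret samples with general dependence.

- We give a pure DP estimator for every sampling design. Its noise variance is controlled by one integral of the conditional tails of the sampling error, and is always $O((n\epsilon)^{-2/(d+3)})$.
- We prove that this integral determines the minimax risk over $k$-wise independent stratified designs, including the logarithm at the critical order. The lower bound covers all estimators and allows small $\delta>0$.
- We find the exact order of independence needed to match independent sampling.
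- We show that knowing the design does not improve these worst-case rates when strata are sufficiently large. We also prove a polynomial loss for the standard pairwise independent hash family.

**Organization:** Section 2 collects the facts we use, and Section 3 defines the estimation problem. Section 4 presents the estimator and the lower bounds. Section 5 applies the results to specific designs, and Section 6 discusses limitations. Complete proofs are in Appendix A.

**Related Work:** Balle et al. (2018) give tight amplification bounds for the classical sampling schemes, and Schuchardt et al. (2024) develop mechanism-specific bounds. Dong and Özgür (2026) optimize the pattern of participation across iterations of private gradient descent. The closest work is Bun et al. (2022), who study the privacy loss of a general private mechanism after cluster sampling or data-dependent stratified sampling. We instead optimize accuracy over mechanisms.

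Without privacy, Chen et al. (2020) study worst-case data collected by a known random process, which is the risk criterion used here. Aronow and Lopatto (2026) identify a minimax unbiased estimator for bounded outcomes under pairwise independent designs. A threshold at five-wise independence also occurs for linear probing (Pagh et al., 2009; Pătraşcu and Thorup, 2016). As in that analysis, we spend one order of independence on conditioning and the others on a moment bound.

Several of our tools have earlier sources. Output perturbation for regularized learning is due to Chaudhuri et al. (2011), and noise with polynomial tails appears in Nissim et al. (2007). Mixing with a uniform output is a known way to turn additive guarantees into pure DP (see Lin et al., 2025), and our noise can be viewed as a multiscale form of it. The lower bound ends with a packing argument in the style of Hardt and Talwar (2010). Its designs use Fourier correction (Alon et al., 2003) and the duality between limited independence and low-degree polynomials (Benjamini et al., 2012; O'Donnell and Zhao, 2018).

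## 2 Background

A population is a list $x=(x_1,\dots,x_n)$ of records. Two populations are neighbors if they differ in one record. A *design* is a distribution $P$ of a set $A\subseteq[n]$ that does not depend on $x$ and has $\pi_i=P(i\in A)>0$ for all $i$. An *estimator* is a randomized map $M(A,x_A)$. Its output is released, while $A$ is not.

**Definition 1** (Differential Privacy: Dwork et al., 2006). An estimator $M$ is $(\epsilon,\delta)$-DP under $P$ if, for all neighbors $x,x'$ and all measurable sets $O$,
$$\Pr[M(A,x'_A)\in O]\le e^\epsilon\Pr[M(A,x_A)\in O]+\delta .$$
The probabilities are over both $A\sim P$ and $M$. When $\delta=0$ we write $\epsilon$-DP.

**Lemma 1** (Group Privacy: Dwork and Roth, 2014). If $M$ is $(\epsilon,\delta)$-DP under $P$ and $x,x'$ differ in $t\le1/\epsilon$ records, then $\Pr[M(A,x'_A)\in O]\le e\Pr[M(A,x_A)\in O]+et\delta$.

**Lemma 2** (Subsampling: Balle et al., 2018). An $\epsilon_0$-DP mechanism applied to a uniformly random subset containing a fraction $q$ of the records is $\log(1+q(e^{\epsilon_0}-1))$-DP.

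Lemma 2 serves only as a benchmark. The lower bound uses the next inequality, in which norms refer to the uniform distribution.

**Lemma 3** (Bonami's Inequality: O'Donnell, 2014, Chapter 9). A real polynomial $f$ of degree at most $p$ on $\{\pm1\}^r$ satisfies $\|f\|_4\le3^{p/2}\|f\|_2$.

Together with Hölder's inequality $\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$, this gives $\|f\|_2\le3^p\|f\|_1$.

## 3 Problem Setup

Throughout, $1/n\le\epsilon\le1$, and we write
$$z=\frac1{n\epsilon}\le 1.$$
Constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d$ and, where it appears, $k$.

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$. Let the loss $\ell(\theta,a)$ be convex and differentiable in $\theta$, with $\|\nabla\ell(\theta,a)\|\le1$ on $\mathbb B$ for every record $a$. The target and its non-private estimator are
$$\theta(x)=\arg\min_{\theta\in\mathbb B}\ \frac{\|\theta\|^2}2+\frac1n\sum_{i=1}^n\ell(\theta,x_i),\qquad T_x=\arg\min_{\theta\in\mathbb B}\ \frac{\|\theta\|^2}2+\sum_{i\in A}\frac{\ell(\theta,x_i)}{n\pi_i}.$$
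The sampling error is $\mathcal E_x=\|T_x-\theta(x)\|\le2$.

**Example 1** (Mean Estimation). Take records in $\mathbb B$ and $\ell(\theta,a)=-\langle\theta,a\rangle$. Then $\theta(x)$ is the population mean, and $T_x$ is the estimator of Horvitz and Thompson (1952) projected onto $\mathbb B$. All our lower bounds are proved for this case.

**Example 2** (Logistic Regression). Take records $(u,y)\in\mathbb B\times\{\pm1\}$ and the loss $\log(1+e^{-y\langle\theta,u\rangle})$. Then $\theta(x)$ is the regularized logistic model fitted to the whole population.

The *risk* of $M$ under $P$ is $\sup_x\mathbb E\|M(A,x_A)-\theta(x)\|^2$. For a family $\mathcal P$ of designs, let $R(\mathcal P)$ be the infimum of the worst risk over $\mathcal P$, among estimators that are $(\epsilon,\delta)$-DP under every $P\in\mathcal P$. A family with one member describes a known design.

**Definition 2** (Tail Envelope). A nonincreasing function $\tau:[0,\infty)\to[0,1]$ that vanishes on $(2,\infty)$ is a tail envelope for $P$ if
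$$P(\mathcal E_x\ge h)\le\tau(h)\quad\text{and}\quad P(\mathcal E_x\ge h\mid i\in A)\le\tau(h)$$
for all $x$, $i$ and $h$. We set $I(\tau)=\int_0^2h^{d+1}\tau(h)\,dh$.

**Definition 3** ($k$-wise Independent Stratified Designs). Let the population consist of $m\ge2$ strata with $N\ge2$ units each, so that $n=mN$. For $k\ge2$, the family $\mathcal P_k(m,N)$ consists of the designs that select one unit $J_j$ from each stratum $j$, such that any $k$ or fewer of $J_1,\dots,J_m$ are independent and uniform.

These designs have the same inclusion probabilities up to order $k$ as independent stratified sampling. For independent selections, we can condition on all strata but one and apply Lemma 2. Output perturbation with $\epsilon_0=\log(1+N(e^\epsilon-1))$ is then $\epsilon$-DP, with risk
$$O\!\left(\frac1m+\frac1{(m\epsilon_0)^2}\right)=O\!\left(\frac1m+z^2\right).\tag{1}$$
This order is optimal by Lemma A.3. We compare dependent designs against it.

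## 4 Theoretical Results and Algorithm

Section 4.1 gives an estimator for arbitrary designs. Sections 4.2 and 4.3 establish its optimality.

### 4.1 A Private Estimator for Every Design

Algorithm 1 adds a mixture of heavy-tailed noise distributions to $T_x$. Each distance scale is weighted according to the chance of a sampling error at that scale.

---

**Algorithm 1** Tail-Matched Output Perturbation

**Input:** the estimate $T_x$, a tail envelope $\tau$, and $z=1/(n\epsilon)$.

1. Set $D=d+3$, $\ \kappa=28D\cdot12^D$, $\ s=\kappa z+(zI(\tau))^{1/D}$ and $\lambda=\kappa z/s$.
2. With $s_j=2^js$, define
$$\phi(r)=(1+r/s)^{-D}+\lambda\sum_{j\ge0}\tau(s_j)(1+r/s_j)^{-D}.$$
3. Draw $Z\in\mathbb R^d$ with density proportional to $\phi(\|\cdot\|)$.

**Output:** $T_x+Z$.

---

The sum is finite. To draw $Z$, choose a component with probability proportional to its coefficient times $h^d$, where $h$ is its scale. Then multiply a uniform unit vector by $h\Gamma_d/\Gamma_3$, where $\Gamma_d$ and $\Gamma_3$ are independent standard gamma variables with shapes $d$ and $3$.

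**Theorem 1** (Arbitrary Designs). Algorithm 1 is $\epsilon$-DP under every design with tail envelope $\tau$. For every population $x$,
$$\mathbb E\|T_x+Z-\theta(x)\|^2\le\mathbb E\,\mathcal E_x^2+C\left[z^2+(zI(\tau))^{2/(d+3)}\right].$$
In particular, the choice $\tau=\mathbf 1_{[0,2]}$ is valid for every design and adds at most $C(n\epsilon)^{-2/(d+3)}$ to the error.

*Proof Sketch.* Record $i$ is sampled with probability $\pi_i$ and then moves $T_x$ by at most $2/(n\pi_i)$. Consider an output at distance $r$ from the target. The unnormalized output density there changes by order $(\phi(r)+\tau(r/2))/(ns)$. Since $\phi$ dominates a multiple of $\lambda\tau$, the relative change has order $1/(n\lambda s)$. The choice of $s$ balances the variance of the central component against that of the others. ∎

### 4.2 Minimax Risk under Limited Independence

Conditioning on one selection leaves the others $(k-1)$-wise independent. The largest even moment that this controls has order
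$$p=2\left\lfloor\frac{k-1}2\right\rfloor.$$
The corresponding integral is
$$I_m=\int_0^1\frac{h^{d+1}}{(1+\sqrt m\,h)^p}\,dh\asymp\begin{cases}m^{-p/2},&p<d+2,\\ m^{-p/2}\log m,&p=d+2,\\ m^{-(d+2)/2},&p>d+2.\end{cases}\tag{2}$$

**Theorem 2** (Minimax Risk). For $d\ge1$ and $k\ge2$ there are constants $C_0,c_0>0$ with the following property. Let $N\ge C_0m^{k+d}$ be a multiple of $2d$, and let $0\le\delta\le c_0/(nm^{p/2})$. Then, for mean estimation,
$$R(\mathcal P_k(m,N))\asymp\frac1m+\frac1{(n\epsilon)^2}+\left(\frac{I_m}{n\epsilon}\right)^{2/(d+3)}.\tag{3}$$
Algorithm 1 attains the upper bound with $\delta=0$, for every $N\ge2$ and every loss allowed in Section 3.

*Proof Sketch.* The upper bound follows from Theorem 1 and a $p$-th moment estimate. For the lower bound, consider an estimator with error of order $b$, and a ball of radius $b$ at distance $h$ from the population mean. We construct a design in which, given one particular unit, the rest of the sample has mean near that ball with probability of order $(1+\sqrt mh)^{-p}$.

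An accurate estimator must be sensitive to individual records on such samples. A $k$-th finite difference shows that this sensitivity cannot always be canceled on other samples. Privacy then forces the ball to have probability of order at least $(z/b)(1+\sqrt mh)^{-p}$, even under independent sampling. Integrating over the center of the ball gives $b^{d+3}\ge czI_m$. ∎

### 4.3 Known Designs

In Theorem 2, one estimator must serve a whole family of designs. The same bound can hold for an estimator tailored to a single design.

**Theorem 3** (One Hard Design). For every $d\ge1$, $k\ge2$ and $m\ge2$ there are an integer $N$ and a design $P^*\in\mathcal P_k(m,N)$ such that, for mean estimation, $R(\{P^*\})$ has order (3). This holds simultaneously for all $1/n\le\epsilon\le1$ and $0\le\delta\le c_0/(nm^{p/2})$.

*Proof Sketch.* Take a product of many independent copies of the designs used for Theorem 2, and let the records depend on one randomly chosen copy. The sampled labels are then nearly independent of the sampled values. The estimator can therefore be replaced by one that ignores the labels. ∎

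**Remark.** Take $k=2$ and let $m$ grow with $z$ fixed. The non-private risk is at most $1/m$, while the private risk under $P^*$ stays above $cz^{2/(d+3)}$. Hence the exponent in the last statement of Theorem 1 cannot be improved.

## 5 Applications

### 5.1 The Independence Threshold

**Corollary 4** (Required Independence). The risk in Theorem 2 has the order (1) of independent sampling, uniformly in $m$, $N$ and $\epsilon$, if and only if $k\ge2\lfloor d/2\rfloor+5$.

*Proof.* The condition is equivalent to $p>d+2$. In that case, (2) shows that the last term of (3) has the order of a weighted geometric mean of $z^2$ and $1/m$. Otherwise, take $z=m^{-1/2}$. The last term then has order $m^{-(p+1)/(d+3)}$ if $p<d+2$, and $m^{-1}(\log m)^{2/(d+3)}$ if $p=d+2$. Neither is $O(1/m)$. ∎

### 5.2 Cluster Sampling

Divide each of $m$ equal strata into equal clusters, and independently select one uniformly random cluster per stratum. The proof of Lemma A.2 applies for every $k$, with the average gradient of a cluster in place of the gradient of a unit. Theorem 1 then gives risk $O(1/m+1/(n\epsilon)^2)$, where $n$ counts individuals. Thus the rate (1) is attainable at every cluster size, even where general-purpose amplification is weak.

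### 5.3 Linear Hashing

The design in Theorem 3 is constructed to be difficult. A polynomial loss also occurs for a familiar design with small strata.

**Proposition 5** (Linear Hashing). Let $N\ge m\ge2$ with $N$ prime. Let $P$ select $J_j=U+jV \bmod N$, where $U,V$ are independent and uniform. For mean estimation with $\delta=0$ and $1/n\le\epsilon\le1/m$,
$$R(\{P\})\ge c\,(n\epsilon)^{-4/(d+3)}.$$

For $d=1$ and $\epsilon=\sqrt m/n$, every private estimator therefore has risk $\Omega(m^{-1/2})$ under this design. Independent sampling attains $O(1/m)$.

## 6 Discussion

In fixed dimension, the cost of privacy under any secret, data-independent design vanishes as $n\epsilon$ grows. In the worst case it has order $(n\epsilon)^{-2/(d+3)}$. Under limited independence, the minimax cost is determined by the tails of the sampling error given that one person is sampled. Pairwise inclusion probabilities, which suffice for classical variance calculations, do not determine it.

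The results have three main limitations. First, the dimension is fixed and our constants grow exponentially with it, so Algorithm 1 would need sharper calibration for practical use. Second, Theorem 2 needs polynomially large strata, and Theorem 3 needs far larger ones. Third, we prove optimality over families of designs and do not characterize each individual design. For linear hashing, for example, a gap remains between the exponents $2/(d+3)$ and $4/(d+3)$.

Natural next questions are the exact rate for polynomial hash families and the behavior of repeated dependent minibatches in iterative training.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. (2016). Deep learning with differential privacy. *CCS*.

Alon, N., Goldreich, O., and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*.

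Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Balle, B., Barthe, G., and Gaboardi, M. (2018). Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*.

Benjamini, I., Gurel-Gurevich, O., and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. Preprint.

Bun, M., Drechsler, J., Gaboardi, M., McMillan, A., and Sarathy, J. (2022). Controlling privacy loss in sampling schemes: An analysis of stratified and cluster sampling. *FORC*.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *JMLR*.

Chen, J. Y., Valiant, G., and Valiant, P. (2020). Worst-case analysis for randomly collected data. *NeurIPS*.

Dong, A. and Özgür, A. (2026). Less random, more private: What is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072.

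Drechsler, J. and Bailie, J. (2024). The complexities of differential privacy for survey data. Preprint.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *JASA*.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*.

Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X. (2025). Purifying approximate differential privacy with randomized post-processing. Preprint.

Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

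O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. *RANDOM*.

Pagh, A., Pagh, R., and Ružić, M. (2009). Linear probing with constant independence. *SIAM Journal on Computing*.

Pătraşcu, M. and Thorup, M. (2016). On the $k$-independence required by linear probing and minwise independence. *ACM Transactions on Algorithms*.

Schuchardt, J., Stoian, M., Kosmala, A., and Günnemann, S. (2024). Unified mechanism-specific amplification by subsampling and group privacy amplification. *NeurIPS*.

## A Proofs and Technical Details

### A.1 Upper Bounds

The first lemma is the standard stability property of strongly convex minimization.

**Lemma A.1.** If $F,G$ are differentiable and $1$-strongly convex on $\mathbb B$, with minimizers $u,v$, then $\|u-v\|\le\|\nabla G(u)-\nabla F(u)\|$. Consequently, for populations $x,x'$ that differ only in record $i$,
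$$\|T_x-T_{x'}\|\le\frac{2}{n\pi_i}\mathbf 1\{i\in A\},\qquad\|\theta(x)-\theta(x')\|\le\frac2n.$$

*Proof.* Strong convexity, optimality of $v$ and optimality of $u$ give, in turn,
$$\|u-v\|^2\le\langle\nabla G(u)-\nabla G(v),u-v\rangle\le\langle\nabla G(u),u-v\rangle\le\langle\nabla G(u)-\nabla F(u),u-v\rangle.$$
Apply Cauchy–Schwarz. The two consequences follow from $\|\nabla\ell\|\le1$. ∎

**Proof of Theorem 1.** Note that $0<\lambda\le1$ and $s\ge2/n$. The function $\phi$ is decreasing, and for $r\ge0$ it satisfies:

- **(a)** $|\phi'(r)|\le D\phi(r)/s$ and $|\phi'(r)|\le3D/s$.
- **(b)** $\phi(2r)\ge2^{-D}\phi(r)$ and $\phi(r+s)\ge2^{-D}\phi(r)$.
- **(c)** $\phi(r)\ge3^{-D}\lambda\tau(r)$.

Properties (a) and (b) follow term by term, using $s_j\ge s$ and $\sum_j1/s_j=2/s$. For (c), use the first term of $\phi$ if $r<s$. Otherwise use the term with $s_j\le r<2s_j$.

*Privacy.* Up to a normalizing constant that does not depend on $x$, the output density is $q_x(o)=\mathbb E\,\phi(\|o-T_x\|)$. Fix $o$, and fix neighbors $x,x'$ that differ in record $i$. Let $r=\|o-\theta(x)\|$, let $r_0$ be a median of $\mathcal E_x$, and put $\rho=\max(r,r_0)$. With probability at least $1/2$ we have $\|o-T_x\|\le2\rho$. Hence (b) gives
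$$q_x(o)\ge2^{-D-1}\phi(\rho).\tag{4}$$

Let $G$ be the supremum of $|\phi'(\|o-w\|)|$ over $w$ in the segment from $T_x$ to $T_{x'}$. By Lemma A.1,
$$|q_{x'}(o)-q_x(o)|\le\frac2n\,\mathbb E[G\mid i\in A].\tag{5}$$
We claim that
$$\mathbb E[G\mid i\in A]\le\frac{7D\,6^D}{\lambda s}\,\phi(\rho).\tag{6}$$

Suppose first that $r\le r_0$. Then $\tau(\rho)\ge1/2$, so $\phi(\rho)\ge3^{-D}\lambda/2$ by (c). The bound $G\le3D/s$ proves (6).

Suppose next that $r>r_0$, so $\rho=r$. On the event that both $\mathcal E_x$ and $\mathcal E_{x'}$ are below $r/2$, each $w$ in the segment satisfies $\|w-\theta(x)\|\le r/2+2/n$. Thus $\|o-w\|+s\ge r/2$, and (a) and (b) give $G\le4^DD\phi(r)/s$. By (c) and (b), the complementary event has conditional probability at most
$$2\tau(r/2)\le2\cdot6^D\phi(r)/\lambda.$$
On that event $G\le3D/s$. Adding the two contributions proves (6).

Combining (4), (5) and (6),
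$$\frac{q_{x'}(o)}{q_x(o)}\le1+\frac{28D\,12^D}{n\lambda s}=1+\epsilon\le e^\epsilon.$$

*Accuracy.* The noise is centered and independent of $T_x$, so it suffices to bound $\mathbb E\|Z\|^2$. The function $(1+\|\cdot\|/h)^{-D}$ has integral proportional to $h^d$. After normalization, its second moment is $d(d+1)h^2/2$. Therefore
$$\mathbb E\|Z\|^2\le\frac{d(d+1)}2\Big(s^2+\lambda s^{-d}\sum_j\tau(s_j)s_j^{d+2}\Big).$$
Since $\tau$ is nonincreasing,
$$\tau(s_j)s_j^{d+2}\le2(d+2)\int_{s_j/2}^{s_j}h^{d+1}\tau(h)\,dh,$$
so the sum is at most $2(d+2)I(\tau)$. Finally, $\lambda s^{-d}I(\tau)=\kappa zI(\tau)s^{-d-1}\le\kappa s^2$. Hence $\mathbb E\|Z\|^2\le Cs^2$, which is the stated bound. For $\tau=\mathbf 1_{[0,2]}$, use $I(\tau)\le2^{d+2}$ and $z\le1$. ∎

**Lemma A.2.** Every $P\in\mathcal P_k(m,N)$ satisfies $\mathbb E\,\mathcal E_x^2\le1/m$ and has the tail envelope
$$\tau(h)=\min\{1,(p+3)^p(1+\sqrt mh)^{-p}\}\,\mathbf 1\{h\le2\}.$$

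*Proof.* Let $\xi_j$ be the gradient at $\theta(x)$ of the loss of the unit selected in stratum $j$, minus its expectation. Then $\|\xi_j\|\le2$ and $\mathbb E\|\xi_j\|^2\le1$. Lemma A.1 gives $\mathcal E_x\le\|\sum_j\xi_j\|/m$, so pairwise independence proves the first claim.

The second claim is immediate if $p=0$. Let $p\ge2$ and condition on the selection in stratum $j_0$. The remaining $\xi_j$ are centered and $p$-wise independent. Expand $\|\sum_{j\ne j_0}\xi_j\|^p$ as a sum over $p$-tuples of indices. A term in which some index occurs exactly once has expectation zero. There are at most $m^{p/2}(p/2)^p$ other terms, each of absolute value at most $2^p$.

Including stratum $j_0$, the conditional $L_p$ norm of $\mathcal E_x$ is therefore at most $p/\sqrt m+2/m\le(p+2)/\sqrt m$. The same bound holds without conditioning. Apply Markov's inequality to $(1+\sqrt m\,\mathcal E_x)^p$. ∎

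This envelope has $I(\tau)\le(p+3)^p2^{d+2}I_m$. Theorem 1 now proves the upper bounds in Theorems 2 and 3.

### A.2 Lemmas for the Lower Bounds

From now on the task is mean estimation. We write $x(J)$ for the list of the $m$ sampled records, and $e_1,\dots,e_d$ for the standard basis.

**Lemma A.3.** Suppose a design selects one unit per stratum and $\delta\le1/(5n)$. If an $(\epsilon,\delta)$-DP estimator has risk at most $R$, then $R\ge1/(22m)$ and $R\ge z^2/40$.

*Proof.* Draw independent uniform signs $\omega_j$. Given these, let each record of stratum $j$ independently equal $\omega_je_1$ with probability $3/4$, and $-\omega_je_1$ otherwise. Given the sample, the $\omega_j$ are independent with variance $3/4$. Given also $\omega$, the expected population mean is a known vector plus $\frac{N-1}{2n}\sum_j\omega_je_1$. The Bayes risk is therefore at least
$$\frac{3(1-1/N)^2}{16m}\ge\frac1{22m}.$$

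For the second bound, let every record of $x$ be $-e_1$, and obtain $x'$ by negating $\lfloor1/\epsilon\rfloor$ records. The means are at least $z$ apart. Suppose $R<z^2/40$. By Markov's inequality, the open ball of radius $z/2$ about $\theta(x')$ has probability at least $0.9$ under $x'$ and at most $0.1$ under $x$. Lemma 1 gives $0.9\le0.1e+e/5$, which is false. ∎

Let $\mathcal Y=\{\pm e_1,\dots,\pm e_d\}$. For $w\in\mathbb B$, define a distribution on $\mathcal Y$ by
$$Q_w(y)=\frac{1+\langle w,y\rangle}{2d}.$$
It has mean $w/d$, and $Q_0$ is uniform. A distribution on a product set is *$r$-wise uniform* if its marginals on at most $r$ coordinates are uniform.

**Lemma A.4** (Planting a Biased Sample). Let $\|v\|=1$ and $|t|\le h\le1$. There is a $(k-1)$-wise uniform distribution $\nu$ on $\mathcal Y^{m-1}$ such that, pointwise,
$$\nu\ge\beta(h)\,Q_{tv}^{m-1},\qquad\beta(h)=\tfrac12\,3^{-p}(1+\sqrt mh)^{-p}.$$

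*Proof.* Let $\mu_t$ be the law of $m-1$ independent signs with mean $t$. Let $f$ be a polynomial of degree at most $p$, with Fourier coefficients $\hat f(S)$. Cauchy–Schwarz and Lemma 3 give
$$|\mathbb E_{\mu_t}f|=\Big|\sum_{|S|\le p}\hat f(S)t^{|S|}\Big|\le(1+mh^2)^{p/2}\|f\|_2\le\frac{\|f\|_1}{2\beta(h)}.$$
By the Hahn–Banach theorem there is a function $g$ with $\|g\|_\infty\le1/(2\beta(h))$ and $\mathbb E_{\mu_0}[gf]=\mathbb E_{\mu_t}f$ for all such $f$. The measure
$$2\beta(h)\mu_t+(1-2\beta(h)g)\mu_0$$
dominates $2\beta(h)\mu_t$ and agrees with $\mu_0$ on polynomials of degree at most $p$. It is thus a $p$-wise uniform probability distribution.

Average this distribution with its image under negation of all signs. Every monomial of odd degree now has mean zero. Since $p$ is even and $p+1\ge k-1$, the average is $(k-1)$-wise uniform. It also dominates $\beta(h)\mu_t$.

Draw signs $B_i$ from this average, and then independently draw $Y_i\sim Q_{B_iv}$. This coordinatewise map sends $\mu_t$ to $Q_{tv}^{m-1}$ and sends uniform marginals to uniform marginals. Let $\nu$ be the law of $Y$. ∎

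**The designs.** Let $N_0\ge(2dm)^k$ be a multiple of $2d$. Fix a map $\chi:\mathbb Z_{N_0}\to\mathcal Y$ that takes each value equally often. Fix a stratum $j$ and a $(k-1)$-wise uniform distribution $\nu$ on $\mathcal Y^{[m]\setminus\{j\}}$.

For $S\subseteq[m]\setminus\{j\}$, let $\nu_S$ be the density of the marginal of $\nu$ on $S$, relative to the uniform distribution. Define $\nu'$ to have density
$$1-\frac1{N_0-1}\sum_{|S|=k}(\nu_S-1)$$
relative to the uniform distribution. Since $|\nu_S-1|\le(2d)^k$, this function takes values in $[0,2]$. For $|S|=k$, the function $\nu_S-1$ averages to zero in each coordinate of $S$. It follows that $\nu'$ is a $(k-1)$-wise uniform probability distribution, and that $N_0^{-1}\nu+(1-N_0^{-1})\nu'$ is $k$-wise uniform.

The design $P_{j,\nu}$ is generated as follows.

1. Draw $J_j$ uniformly from $\mathbb Z_{N_0}$.
2. Draw $Y\sim\nu$ if $J_j=0$, and $Y\sim\nu'$ otherwise.
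3. For each $i\ne j$, independently draw $J_i$ uniformly from $\chi^{-1}(Y_i)$.

Consider any set of at most $k$ strata. If it contains $j$, its labels are independent and uniform because $\nu$ and $\nu'$ are both $(k-1)$-wise uniform. If it omits $j$, the same holds because the mixture is $k$-wise uniform. Hence $P_{j,\nu}\in\mathcal P_k(m,N_0)$.

The $(k-1)$-wise uniform distributions form a polytope. For every $j$ and every vertex $\nu$, take $L=N_0^{m+4}$ draws from $P_{j,\nu}$, with all draws independent. Define $P^*$ by letting the label selected in stratum $i$ be the tuple of the stratum-$i$ labels of all these draws. Then $P^*\in\mathcal P_k(m,N)$, where $N$ is the number of possible tuples.

**Lemma A.5** (Removing the Labels). Suppose $M$ is $(\epsilon,\delta)$-DP with risk at most $R$, either

- **(i)** under every design in $\mathcal P_k(m,N)$, where $N=N_0$, or
- **(ii)** under $P^*$.

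Then there is a randomized map $\bar M:\mathcal Y^m\to\mathbb R^d$ with two properties. First,
$$\mathbb E\Big\|\bar M(y)-\frac1m\sum_jy_j\Big\|^2\le R\quad\text{for all }y.\tag{7}$$
Second, let $f(y)=\Pr[\bar M(y)\in O]$ for a measurable set $O$. For every stratum $j$, every $(k-1)$-wise uniform $\nu$ on the other strata, and all values $a,a'\in\mathcal Y$ placed in coordinate $j$,
$$\big|\mathbb E_{Y\sim\nu}[f(a,Y)-f(a',Y)]\big|\le4N\epsilon\,\mathbb E_{Q_0^m}f+\zeta,\qquad\zeta=\frac{4N\epsilon+1}{N_0}+N\delta.\tag{8}$$

*Proof.* Set $\bar M(y)=M(J,y)$, where $J$ is drawn from the independent design in case (i) and from $P^*$ in case (ii). The population with all records of stratum $j$ equal to $y_j$ gives (7).

By linearity and symmetry, it suffices to prove (8) without the absolute value and for a vertex $\nu$. Let $x^a$ be the population on $[m]\times\mathbb Z_{N_0}$ that has record $\chi(u)$ at each unit $(i,u)$, except that unit $(j,0)$ has record $a$. Put $q(a)=\mathbb E_{K\sim P_{j,\nu}}f(x^a(K))$. By construction, and because $\nu'$ has density at most $2$,
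$$q(a)-q(a')=\frac{\mathbb E_\nu[f(a,Y)-f(a',Y)]}{N_0},\qquad q(a')\le\frac1{N_0}+2\,\mathbb E_{Q_0^m}f.\tag{9}$$
We will show that, in both cases,
$$q(a)-q(a')\le\frac N{N_0}\Big[2\epsilon\big(q(a')+N_0^{-2}\big)+\delta\Big]+N_0^{-2}.\tag{10}$$
Multiplying (10) by $N_0$ and using (9) gives (8).

*Case (i).* Shift the labels of both the design and the populations by a vector $u\in\mathbb Z_N^m$. The shifted design is still in $\mathcal P_k(m,N)$, so the privacy inequality holds for it. For uniform $u$, the shifted labels $K+u$ are uniform and independent of $K$. Averaging over $u$ therefore gives $q(a)\le e^\epsilon q(a')+\delta$. Since $e^\epsilon-1\le2\epsilon$, this implies (10).

*Case (ii).* Let $J^1,\dots,J^L$ be the components of $J$ drawn from $P_{j,\nu}$. They take values in a set of size $N_0^m$. The expected $\ell_1$ distance between their empirical distribution and $P_{j,\nu}$ is thus at most $\sqrt{N_0^m/L}=N_0^{-2}$. So for any function $\Phi$ with $|\Phi|\le1$, and $K\sim P_{j,\nu}$ independent of $J$,
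$$\Big|\frac1L\sum_{t=1}^L\mathbb E\,\Phi(J,J^t)-\mathbb E\,\Phi(J,K)\Big|\le N_0^{-2}.\tag{11}$$

Write $F(J,y)=\Pr[M(J,y)\in O]$, with the probability taken over $M$ only. Fix $t$, and give unit $(i,u)$ the record $x^{a'}(i,u^t)$, where $u^t$ is the corresponding component of the tuple $u$. There are $N/N_0$ units $(j,u)$ with $u^t=0$. For each of them separately, change its record to $a$ and apply Definition 1. This change affects the output only when $J_j=u$. Summing the resulting inequalities gives
$$\mathbb E\big[F(J,x^a(J^t))-F(J,x^{a'}(J^t))\big]\le\frac N{N_0}\Big[2\epsilon\,\mathbb E F(J,x^{a'}(J^t))+\delta\Big].$$
Average over $t$ and apply (11) on both sides to obtain (10). ∎

### A.3 Lower Bounds

**Proof of Theorems 2 and 3.** Set
$$c_1=2^{-k-2}6^{-p},\qquad c_0=c_1/4,\qquad C_0=\max\{(2d)^k,\,20/c_1\}.$$
For Theorem 2, take $N_0=N$. For Theorem 3, take any multiple $N_0\ge C_0m^{k+d}$ of $2d$ and construct $P^*$ from it.

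Consider a private estimator with risk at most $R<\infty$. Lemma A.3 accounts for the first two terms of (3). It remains to prove
$$zI_m\le CR^{(d+3)/2}.\tag{12}$$
If $N\epsilon>m^{(d+1)/2}$, then $zI_m\le z<m^{-(d+3)/2}$, and (12) follows from Lemma A.3. We may therefore assume $N\epsilon\le m^{(d+1)/2}$. Since $k+d\ge(p+d+3)/2$, the error term in (8) satisfies
$$\zeta\le(5/C_0+c_0)\,m^{-1-p/2}\le\tfrac12c_1m^{-1-p/2}.\tag{13}$$

Let $\mathbb P_w$ denote the law of $W=d\,\bar M(Y)$ for $Y\sim Q_w^m$. By (7) and Lemma A.3,
$$\mathbb E_w\|W-w\|^2\le d^2(2R+2/m)\le\sigma^2,\qquad\sigma=7d\sqrt R.$$
Put $b=2^{k/2+1}\sigma$. Then $z\le\sigma\le b$, and
$$\mathbb P_w(\|W-w\|\ge b)\le2^{-k-2}\quad\text{for all }w\in\mathbb B.\tag{14}$$

*Step 1: accuracy forces a large derivative.* Fix a unit vector $v$ and a number $h$ with $(k+1)b\le h\le1$. If there is no such $h$, proceed to the last paragraph of the proof. Let $O$ be the open ball of radius $b$ about $hv$. For $t\in[h-2b,h]$, define
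$$H(t)=\sum_{l=0}^k(-1)^l\binom kl\,\mathbb P_{t_lv}(O),\qquad t_l=t-2bl.$$
All the $t_l$ lie in $[-h,h]$.

At $t=h$, the point $t_0v$ is the center of $O$. Every other point $t_lv$ arising at $t=h$ or $t=h-2b$ is at distance at least $2b$ from the center. Thus (14) gives $H(h)\ge3/4$ and $H(h-2b)\le1/4$. Since $H$ is a polynomial, there is a $t$ in this interval with
$$H'(t)\ge\frac1{4b}.\tag{15}$$

*Step 2: privacy bounds the derivative.* Fix this $t$, and let $f(y)=\Pr[d\,\bar M(y)\in O]$. For each stratum $j$ define
$$f_j(y_{-j})=\frac1{2d}\sum_{i=1}^dv_i\big[f(e_i,y_{-j})-f(-e_i,y_{-j})\big].$$
Define also the probability distributions
$$\Lambda_+=2^{1-k}\sum_{l\text{ even}}\binom klQ_{t_lv}^{m-1},\qquad\Lambda_-=2^{1-k}\sum_{l\text{ odd}}\binom klQ_{t_lv}^{m-1}.$$
The product rule gives
$$H'(t)=2^{k-1}\sum_{j=1}^m\big(\mathbb E_{\Lambda_+}f_j-\mathbb E_{\Lambda_-}f_j\big).\tag{16}$$

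A marginal probability of $Q_{tv}^{m-1}$ on at most $k-1$ coordinates is a polynomial in $t$ of degree at most $k-1$. Its $k$-th finite difference vanishes. Hence $\Lambda_+$ and $\Lambda_-$ have the same marginals on at most $k-1$ coordinates.

Mixing the distributions from Lemma A.4 gives a $(k-1)$-wise uniform $\nu_+\ge\beta(h)\Lambda_+$. Then
$$\nu_-=\nu_+-\beta(h)\Lambda_++\beta(h)\Lambda_-$$
is also a $(k-1)$-wise uniform probability distribution.

Let $\eta=4N\epsilon\,\mathbb P_0(O)+\zeta$. Since $\sum_i|v_i|\le d$, inequality (8) gives $|\mathbb E_{\nu_\pm}f_j|\le\eta/2$. Subtracting,
$$\beta(h)\,\big|\mathbb E_{\Lambda_+}f_j-\mathbb E_{\Lambda_-}f_j\big|\le\eta.$$
Together with (15) and (16), this yields
$$4N\epsilon\,\mathbb P_0(O)+\zeta\ge\frac{\beta(h)}{2^{k+1}mb}.$$
Because $b,h\le1$, the right side is at least $c_1m^{-1-p/2}$. By (13), $\zeta$ is at most half of it. Therefore
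$$\mathbb P_0(\|W-hv\|<b)\ge\frac{z\,\beta(h)}{2^{k+4}\,b}.\tag{17}$$

*Step 3: integrate over the center.* By Tonelli's theorem,
$$\int_{\mathbb R^d}\|w\|^2\,\mathbb P_0(\|W-w\|<b)\,dw\le\operatorname{vol}(\mathbb B)\,b^d\,\mathbb E_0(\|W\|+b)^2\le4\operatorname{vol}(\mathbb B)\,b^{d+2}.\tag{18}$$
Insert (17) on the annulus $(k+1)b\le\|w\|\le1$ and use polar coordinates. This gives
$$z\int_{(k+1)b}^1\frac{h^{d+1}}{(1+\sqrt mh)^p}\,dh\le Cb^{d+3}.$$

Finally, the range $0\le h\le\min\{1,(k+1)b\}$ contributes at most $z((k+1)b)^{d+2}\le Cb^{d+3}$ to $zI_m$. Since $b$ is a constant multiple of $\sqrt R$, (12) follows. ∎

**Proof of Proposition 5.** Let $M$ be $\epsilon$-DP with risk at most $R$. For $y\in\mathbb B^m$, set $\bar M(y)=M(J',y)$ with a fresh draw $J'\sim P$. Then (7) holds as before. The design is uniform on a subgroup of $\mathbb Z_N^m$, so it is invariant under shifts by that subgroup. Averaging over these shifts, as in case (i) of Lemma A.5, shows that $x\mapsto\bar M(x(J))$ is $\epsilon$-DP.

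Fix a measurable set $O$, and let $f(y)=\Pr[\bar M(y)\in O]$. Let $y,y'$ differ only in coordinate $j$. Exactly $N$ samples contain the unit $(j,0)$. Each has probability $N^{-2}$, and no two of them share another unit. Put $K=\lfloor1/(m\epsilon)\rfloor$, so that $1\le K\le N$.

For $l\in\{0,K\}$, form a population that agrees with $y_{-j}$ on the other units of $l$ of these samples and is zero elsewhere. Let $\Delta_l$ be the change in the probability of $O$ when the record at $(j,0)$ is switched from $y'_j$ to $y_j$. All these populations have at most $Km\le1/\epsilon$ nonzero records. Lemma 1 and Definition 1 thus give $|\Delta_l|\le2e\epsilon f(0)\le6\epsilon f(0)$. Only samples containing $(j,0)$ contribute to $\Delta_l$, so
$$\Delta_K=\frac K{N^2}\big(f(y)-f(y')\big)+\Big(1-\frac KN\Big)\Delta_0.$$
Since $K\ge1/(2m\epsilon)$, we obtain
$$|f(y)-f(y')|\le\frac{24f(0)}{mz^2}.\tag{19}$$

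Let $b=2\sqrt R$. We may assume $b\le1/2$, since otherwise the claim follows from $z\le1$. Lemma A.3 gives $2mb\ge1$. Take $w$ with $1/2\le\|w\|\le1$, and let $O$ be the open ball of radius $b$ about $w$. By (7), $f(w,\dots,w)\ge3/4$.

Now negate $\lceil2mb\rceil\le\min\{m,4mb\}$ of the coordinates. The mean moves by at least $2b$, so $f$ falls to at most $1/4$. Applying (19) to each change gives
$$\Pr[\|\bar M(0)-w\|<b]=f(0)\ge\frac{z^2}{192\,b}.$$
Multiply by $\|w\|^2$ and integrate over the annulus. The argument of (18), applied to $\bar M(0)$, gives $z^2/b\le Cb^{d+2}$. Hence $R\ge cz^{4/(d+3)}$. ∎
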